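# Rotor windings compensate for non-passive turbines: optimal power dispatch in lossless networks of sixth-order synchronous machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed optimal frequency control of lossless networks of sixth-order synchronous machines with constant excitation and no mechanical damping. Each machine is driven by a stable linear turbine-governor of arbitrary order, which need not be passive. It is shown that the losses in the rotor windings bound the rate of change of the synchronous power, and that this bound can replace passivity of the turbines. Under a mild condition on the time constants and a frequency-domain test for each generator, the nonlinear closed loop has a strict energy function on a prescribed range of internal voltages. This holds for every network, connected communication graph and constant demand. For arbitrary turbines, the gains can be chosen such that every solution either converges to an optimal steady state or slips poles indefinitely. Moreover, for small integral gains an explicit local inequality is obtained which is sufficient and, up to equality, necessary for individually stable generators to remain stable on all networks with a positive definite energy Hessian. In the undamped swing and third-order models, no local linear frequency controller has this property if the turbine has relative degree at least two.

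## I. INTRODUCTION

With a growing share of fluctuating generation, synchronous machines are increasingly asked to restore the frequency and to share the load economically in real time. Distributed controllers for this task should come with stability guarantees that do not depend on the network, since neither its topology nor the demand is known locally.

Energy-based methods provide such guarantees. Stegink, De Persis and van der Schaft [1] proved that a lossless network of sixth-order machines is passive with respect to any steady state with a positive definite energy Hessian. They concluded that a consensus controller, based on [3], achieves the optimal dispatch locally. The role of the Hessian is analyzed further in [10].

In [1] the controller sets the mechanical power instantaneously. A real controller acts through a governor and a turbine. These have relative degree at least two in the usual steam models, and a right half-plane zero in hydro models [11]. In either case the passivity argument is lost.

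The established remedy is to cover the shortage of passivity by a damping term $-D\omega$ in the swing equation. This is done in [4] for second-order turbines and in [5], [6] for higher orders, see also the linear network-independent criteria of [7]. Alternatively, one assumes that the network under primary control is already stable [8]. However, the friction of a large machine is negligible. At a generator, the term $-D\omega$ is mainly a substitute for the damper windings [2], and it is an optimistic one, because the windings do not damp a common motion of the rotors. In the sixth-order model the windings are present and the term is absent. It is therefore natural to ask whether the windings themselves suffice.

The closest work is that of Saba and Groß [9]. They approximate the damper torque by a multiple of the time derivative of the network torque, and use it to offset the destabilizing effect of line dynamics. Their analysis is linear and is carried out at zero angle differences. The idea that the windings act through the derivative of the power is found there. Here it takes the form of an exact inequality for the nonlinear loaded machine, while line dynamics are left out.

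The contributions are the following. All of them concern lossless networks, constant excitation and stable linear turbines.

1. Under a test on each generator, we construct a strict energy function for the controller of [1] acting through the turbines. It is valid for all angles and frequencies, within prescribed bounds on the internal voltages. Solutions within these bounds converge to an optimal steady state unless they slip poles indefinitely (Theorem 1). For arbitrary turbines, gains independent of the lines and the demand make this true for all solutions (Corollary 1).
2. For small integral gains we determine, up to a boundary case, which generators are stable on every network with a positive definite Hessian. The criterion is explicit in the operational reactances and the loading, and it is weaker than passivity (Theorem 2).
3. The effect is missed by low-order models. In the undamped swing and third-order models, every local linear controller that stabilizes the isolated machine through one of the above turbines is unstable on some such network (Theorem 3).

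Sections II and III introduce the generating units and the closed-loop network. The energy function is constructed in Section IV and applied to the dispatch problem in Section V. Section VI contains the exact criterion and the result on low-order models, and Section VII concludes.

## II. PRELIMINARIES

Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and write $u\times v=(Ju)^Tv$. The superscript $\mathsf H$ denotes the conjugate transpose, also for scalars. The machine index $i\in\{1,\dots,n\}$ is dropped where possible.

Define $e'=(E_q',E_d')$, $e''=(E_q'',E_d'')$, $e_f=(E_f,0)$ and $w=(-I_d,I_q)$. The sixth-order model of [1], [12] then reads

$$
\begin{aligned}
\dot\delta&=\omega, & T'\dot e'&=e_f-e'-Aw,\\
M\dot\omega&=P_m-P_d-P_e,\qquad & T''\dot e''&=e'-e''-Bw,
\end{aligned}\tag{1}
$$

with electrical power $P_e=e''\times w$, inertia $M>0$ and constant unknown demand $P_d$. The matrices

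$$
\begin{aligned}
A&=\operatorname{diag}(X_d-X_d',\,X_q-X_q'), & T'&=\operatorname{diag}(T_d',T_q'),\\
B&=\operatorname{diag}(X_d'-X'',\,X_q'-X''), & T''&=\operatorname{diag}(T_d'',T_q'')
\end{aligned}
$$

are positive definite. As in [1], $E_f$ is constant and both axes have the same subtransient reactance $X''>0$. The terminal voltage is $v=e''-X''w$. In formulas for a single axis, $a,b,T',T''$ denote the corresponding diagonal entries.

**Assumption 1.** On both axes of every machine, $\gamma:=aT''/(bT')<1$.

This assumption is in force throughout. It is needed only for Lemma 1 and Corollary 1. Elsewhere the condition $\gamma<4$ of [1] suffices.

The mechanical power is produced from a set-point $u$ by a turbine-governor

$$
\dot\xi=F\xi+fu,\qquad P_m=h^T\xi+h_0u. \tag{2}
$$

Here $F$ is Hurwitz and the transfer function $G(s)$ satisfies $G(0)=1$. The case $G=1$ is that of [1]. A machine together with its turbine and controller is called a *unit*.

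## III. MULTI-MACHINE MODEL

The internal buses are joined by a connected inductive network, which includes the subtransient reactances. If $L$ is its Laplacian, weighted by the inverse reactances, then

$$
w_i=\sum_l L_{il}\exp\big(J(\delta_l-\delta_i)\big)e_l''. \tag{3}
$$

It follows that $\sum_iP_{ei}=0$ and $\sum_i(e_i'')^Tw_i\ge0$.

The cost $\frac12P_m^TQP_m$, with $Q=\operatorname{diag}(q_i)>0$, is to be minimized subject to $\mathbb 1^TP_m=\mathbb 1^TP_d$. The minimizer and the resulting injections are

$$
P_m^*=Q^{-1}\mathbb 1\lambda^*,\qquad \lambda^*=\frac{\mathbb 1^TP_d}{\mathbb 1^TQ^{-1}\mathbb 1},\qquad P^*=P_m^*-P_d .
$$

We use the controller of [1], whose output is now the set-point:

$$
T\dot\theta=-L_c\theta-Q^{-1}\omega,\qquad u=Q^{-1}\theta-K\omega. \tag{4}
$$

Here $T=\operatorname{diag}(\tau_i)>0$, $K=\operatorname{diag}(k_i)>0$, and $L_c$ is the Laplacian of a connected undirected weighted communication graph. We call $k_i$ the droop gain and $\kappa_i=1/(\tau_iq_i^2)$ the integral gain.

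The angles are taken modulo a common shift, but not modulo $2\pi$. At a steady state of (1)–(4) all $\omega_i$ are equal. Summing the first equation of (4) gives $\omega=0$, and the power balance gives $\theta=\mathbb 1\lambda^*$. Hence every steady state is optimal.

Let $e$ collect all internal voltages. The equations for $e$ are linear with bounded coefficients, and the remaining equations are linear with input $P_e$. Solutions therefore exist for all $t\ge0$.

**Lemma 1.** There is a constant $C$, depending only on the matrices $A_i,B_i,T_i',T_i''$, such that every solution on every network satisfies $\limsup_{t\to\infty}|e(t)|^2\le C\sum_iE_{fi}^2$.

*Proof.* On one axis put $g=\gamma e''-e'$. Then

$$
\begin{aligned}
T''\dot e''&=-(1-\gamma)e''-g-bw,\\
T'\dot g&=\big(\gamma-\tfrac ab(1-\gamma)\big)e''-\big(1+\tfrac ab\big)g-e_f .
\end{aligned}
$$

The state matrix $(m_{il})$ of this system has negative diagonal entries and determinant $1/(T'T'')>0$. Hence $(m_{12}+tm_{21})^2<4tm_{11}m_{22}$ for $t=|m_{12}/m_{21}|$, or for large $t$ if $m_{21}=0$. The derivative of $\frac{T''}{2b}\big((e'')^2+tg^2\big)$ is therefore at most

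$$
-e''w-c_0\big((e'')^2+g^2\big)+C_0e_f^2
$$

for some $c_0,C_0>0$. Sum over all axes and machines, and use $\sum_i(e_i'')^Tw_i\ge0$. ∎

## IV. ENERGY FUNCTIONS

### A. Potential Energy

The electrical energy of [1], shifted by the optimal injections, is

$$
W(\delta,e)=H_L+\frac12\sum_i\Big(|e_i'-e_{fi}|^2_{A_i^{-1}}+|e_i''-e_i'|^2_{B_i^{-1}}\Big)-(P^*)^T\delta,
$$

where $|x|_S^2=x^TSx$ and $H_L=\frac12\sum_i(e_i'')^Tw_i$. The gradient of $H_L$ with respect to $(\delta_i,e_i'')$ is $(P_{ei},w_i)$. Together with (1) this gives

$$
\nabla_\delta W=P_e-P^*,\quad \nabla_{e''}W=-B^{-1}T''\dot e'',\quad \nabla_{e'}W=B^{-1}T''\dot e''-A^{-1}T'\dot e'. \tag{5}
$$

Thus the steady states correspond one-to-one to the critical points of $W$. A steady state is called *nondegenerate* if $\nabla^2W$ is nonsingular there. By (5),

$$
\dot W=\sum_i\big((P_{ei}-P_i^*)\dot\delta_i-\mathcal D_i\big),\qquad
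\mathcal D=\sum_{\text{axes}}\Big(\frac{T'}a(\dot e')^2-\frac{T''}b\dot e'\dot e''+\frac{T''}b(\dot e'')^2\Big). \tag{6}
$$

### B. Dissipation in the Rotor Windings

Passivity uses only that $\mathcal D\ge0$. To extract more, we split $P_e=P_s+P_a$ into a synchronous and an asynchronous part:

$$
w_s=A^{-1}(e_f-e'),\qquad P_s=e''\times w_s,\qquad P_a=-e''\times A^{-1}T'\dot e'.
$$

Note that $P_s$ depends only on the internal voltages of the machine itself, and that $w_s=w$ at a steady state.

Fix bounds $E_{\max},I_{\max}>0$ for each machine. Let $\mathcal B$ be the set of states at which every machine satisfies $|e''|\le E_{\max}$ and $|w_s|\le I_{\max}$. With $\sigma=1-\gamma/4$ and maxima taken over the two axes, define

$$
c_1=I_{\max}\max\sqrt{\frac b{\sigma T''}}+E_{\max}\max\sqrt{\frac1{\sigma aT'}},\qquad
c_2=E_{\max}\max\sqrt{\frac{T'}{\sigma a}} .
$$

**Proposition 1.** Let $\alpha,\beta>0$ satisfy $\alpha c_1^2+\beta c_2^2\le1$. Then on $\mathcal B$, for every network and every motion of the rotors,

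$$
\alpha\dot P_s^2+\beta P_a^2\le\mathcal D. \tag{7}
$$

*Proof.* By completing squares, the contribution of an axis to $\mathcal D$ is at least $\sigma\frac{T'}a(\dot e')^2$ and at least $\sigma\frac{T''}b(\dot e'')^2$. Hence $|P_a|\le c_2\sqrt{\mathcal D}$. Since $\dot P_s=\dot e''\times w_s-e''\times A^{-1}\dot e'$, we also have $|\dot P_s|\le c_1\sqrt{\mathcal D}$. ∎

We associate with (7) the function

$$
\chi(\nu)=\frac{\alpha\beta}{\beta+\alpha\nu^2}. \tag{8}
$$

### C. A Local Condition

A *weight* is a continuous function $\chi$ on $[0,\infty)$ such that $(1+\nu^2)\chi(\nu)$ lies between two positive constants. For each unit put

$$
N(s)=Ms+kG(s),\qquad \Gamma(s)=\frac{1-G(s)}s .
$$

Fix a number $\rho>0$, common to all units.

**Definition 1.** A unit is *$\chi$-admissible* if

1. $sN(s)+\kappa G(s)$ has no zeros in $\operatorname{Re}s\ge0$, that is, the isolated unit is stable;
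2. for every $\nu\ge0$ the Hermitian form
$$
\Phi(\omega,y)=k\operatorname{Re}G\,|\omega|^2+\operatorname{Re}\big(\omega^{\mathsf H}(\Gamma+\rho)y\big)+\frac\rho\kappa|y|^2+\chi(\nu)\,|Gy-j\nu N\omega|^2
$$
is positive definite on $\mathbb C^2$, where $G,\Gamma,N$ are evaluated at $j\nu$.

Admissibility is preserved when $\chi$ is increased. Its essential part is the positivity of the coefficient of $|\omega|^2$,

$$
m_\chi(\nu)=k\operatorname{Re}G(j\nu)+\nu^2\chi(\nu)|N(j\nu)|^2 . \tag{9}
$$

The first term is the damping provided by the turbine, which may be negative. The second is the contribution of the windings.

**Lemma 2.** Let $\chi$ be a weight.

(a) If $N$ has no zeros in $\operatorname{Re}s\ge0$ and $m_\chi>0$ on $[0,\infty)$, then the unit is $\chi$-admissible for all sufficiently small $\kappa>0$.

(b) For every $G$, the hypothesis of (a) holds for all sufficiently small $k>0$.

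(c) For every $G$ and every $k>0$, it holds after multiplying $G$ by a suitable lag compensator $\Lambda(s)=(1+\varepsilon t_cs)/(1+t_cs)$.

*Proof.* (a) The cross term of $\Phi$ is $\operatorname{Re}(\omega^{\mathsf H}\psi y)$, where $\psi=\Gamma+\rho+2j\nu\chi N^{\mathsf H}G$. Hence $\Phi$ is positive definite if

$$
\kappa|\psi(\nu)|^2<4\rho\,m_\chi(\nu).
$$

Since $\psi$ is bounded and $m_\chi(\nu)\to\infty$, this holds for all $\nu$ when $\kappa$ is small. At $\kappa=0$ the polynomial $\det(sI-F)(sN+\kappa G)$ has a simple root at zero, and its other roots are stable. The root at zero moves to $-\kappa/k+O(\kappa^2)$.

(b) Choose a half disc $\Delta=\{\operatorname{Re}s\ge0,\ |s|\le\nu_0\}$ on which $\operatorname{Re}G>0$. Choose $\varepsilon_0>0$ smaller than both $M\nu_0/2$ and $\inf_{\nu\ge\nu_0}\chi(\nu)M^2\nu^4/4$. For small $k$ we have $k|G|\le\varepsilon_0$ on the rest of the closed right half-plane. On $\Delta$ we have $\operatorname{Re}N>0$ and $m_\chi>0$. Outside $\Delta$ we have $|N|\ge M|s|/2$ and $m_\chi\ge-\varepsilon_0+\chi M^2\nu^4/4>0$.

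(c) Take $\varepsilon\in(0,1)$ with $2\varepsilon k\|G\|_\infty\le\varepsilon_0$. On $\operatorname{Re}s\ge0$ the values of $\Lambda$ lie in the disc with diameter $[\varepsilon,1]$. Hence $\operatorname{Re}(G\Lambda)>0$ on a small half disc around zero that does not depend on $t_c$. Outside this half disc, $\Lambda\to\varepsilon$ uniformly as $t_c\to\infty$. For large $t_c$ we thus have $\operatorname{Re}(G\Lambda)>0$ on $\Delta$ and $k|G\Lambda|\le\varepsilon_0$ outside $\Delta$, so the argument of (b) applies. ∎

The compensator in (c) is the transient droop compensation familiar from hydro governors [11].

### D. Closed-Loop Energy

It is convenient to embed the closed loop in a family. The *$\mu$-system* is (1)–(4) with $\dot\delta=\omega$ replaced by $\dot\delta=\mu\omega$, where $0<\mu\le1$. Its steady states do not depend on $\mu$. For each unit define

$$
r=\frac{\theta-\lambda^*}q,\qquad \zeta=\xi+F^{-1}f\,\frac\theta q,\qquad p=P_s-P^*-r,\qquad z=(\omega,\zeta,p).
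$$

We use $x=(\delta,e,\omega,\zeta,r)$ as the state and write $\Theta^2=|\nabla W|^2+|z|^2+|r|^2$. The function $\Theta$ vanishes exactly at the steady states.

**Proposition 2.** Let $\chi_i$ be given by (8), let $\mu_0\in(0,1]$, and suppose that each unit $i$ is $(\chi_i/\mu_0)$-admissible. Then there is a quadratic form $U(z,r)$ with the following properties.

(a) For each $\mu\in(0,\mu_0]$ there is $c_0>0$ such that $V_\mu=W+\mu U$ satisfies $\dot V_\mu\le-c_0\Theta^2$ on $\mathcal B$ along the $\mu$-system.

(b) The form $U_0(\omega,\zeta,r)$, obtained from $U$ by setting $p=-r$, is positive definite.

*Proof.* Put $\eta_1=\dot P_s$, $\eta_2=P_a$ and $y=\dot r$. Using $G(0)=1$, each unit satisfies

$$
\begin{aligned}
M\dot\omega&=h^T\zeta-h_0k\omega-p-\eta_2,\\
\dot\zeta&=F\zeta-fk\omega+F^{-1}fy,\\
\dot p&=\eta_1-y .
\end{aligned}\tag{10}
$$

Regard (10) as a linear system with state $z$ and free input $(\eta_1,\eta_2,y)$, and consider the supply rate

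$$
\Sigma=-(p+\eta_2)\omega+\frac{\alpha\eta_1^2+\beta\eta_2^2}{\mu_0}+\rho\Big(\frac{y^2}\kappa+y\omega\Big).
$$

We use the strict Kalman–Yakubovich–Popov lemma [13], which does not require controllability. Suppose that the state matrix has no imaginary eigenvalues. Suppose also that the Hermitian extension of $\Sigma$ is positive on all nonzero solutions proportional to $\exp(j\nu t)$, $\nu\in\mathbb R$, and on all nonzero inputs with $z=0$. The lemma then provides a quadratic form $S(z)$ such that $\dot S-\Sigma$ is negative definite in state and input.

Positivity for $z=0$ is clear. Since $h^T(sI-F)^{-1}F^{-1}f=-\Gamma(s)$, a solution of (10) at frequency $\nu$ satisfies

$$
p+\eta_2=-N\omega-\Gamma y,\qquad \eta_1+j\nu\eta_2=Gy-j\nu N\omega .
$$

By the Cauchy–Schwarz inequality, $\alpha|\eta_1|^2+\beta|\eta_2|^2\ge\chi(\nu)|\eta_1+j\nu\eta_2|^2$. Hence $\Sigma\ge\Phi(\omega,y)$, with $\Phi$ formed with the weight $\chi/\mu_0$. Negative frequencies follow by conjugation. If $\omega=y=0$, then $\zeta=0$ and $p=-\eta_2$, so that $\Sigma>0$ unless the solution is zero.

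Finally, replace the input $\eta_1$ by $\eta_1+p$, which does not affect these properties. The eigenvalues of the state matrix become $-1$ and the roots of $\det(sI-F)N(s)$. None is imaginary, because $N(j\nu)=0$ would imply $\Phi(1,0)=0$.

We obtain forms $S_i$ and a number $\varepsilon\in(0,1)$ such that, for every unit,

$$
\dot S\le\Sigma-\varepsilon\Big(|z|^2+\frac{\alpha\eta_1^2+\beta\eta_2^2}{\mu_0}\Big). \tag{11}
$$

Define

$$
U=\sum_i\Big(S_i(z_i)+\frac{r_i^2}{2\kappa_i}\Big)+\frac\rho2\,\theta^TL_c\theta,
$$

where $\theta^TL_c\theta=r^TQL_cQr$. From (4),

$$
\frac d{dt}\sum_i\frac{r_i^2}{2\kappa_i}=-\theta^TL_c\theta-\sum_ir_i\omega_i,\qquad
\frac d{dt}\frac{\theta^TL_c\theta}2=-\sum_i\Big(\frac{y_i^2}{\kappa_i}+y_i\omega_i\Big).
$$

Since $p+\eta_2+r=P_e-P^*$, combining these identities with (6), (7) and (11) yields

$$
\dot V_\mu\le-\varepsilon\sum_i\mathcal D_i-\mu\varepsilon|z|^2-\mu\,\theta^TL_c\theta\qquad\text{on }\mathcal B. \tag{12}
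$$

The right-hand side controls $z$ and $\dot e$, and hence $\eta_2$ and $\nabla_eW$. The power balance gives $\sum_ir_i=-\sum_i(p_i+\eta_{2i})$, and the form $r^TQL_cQr+(\sum_ir_i)^2$ is positive definite. Thus $r$ is controlled as well, and so is $\nabla_\delta W=p+\eta_2+r$. This proves (a).

For (b), set $\eta_1=\eta_2=0$, $p=-r$ and $y=\dot r=-\kappa\omega$ in (10). The result is the isolated unit, which is asymptotically stable by Definition 1. Along it $\Sigma=r\omega$, so (11) gives

$$
\frac d{dt}\Big(S+\frac{r^2}{2\kappa}\Big)\le-\varepsilon|z|^2 .
$$

Integration over $[0,\infty)$ shows that $S(\omega,\zeta,-r)+r^2/(2\kappa)$ is positive definite. ∎

The form $U$ itself is not claimed to be positive. The next result shows that it nevertheless does not change the type of a critical point.

**Proposition 3.** Under the hypotheses of Proposition 2, let $\bar x$ be a nondegenerate steady state in the interior of $\mathcal B$. For $\mu\le\mu_0$ the linearization $\mathcal A_\mu$ of the $\mu$-system at $\bar x$ has no imaginary eigenvalues. Its number of unstable eigenvalues equals the number of negative eigenvalues of $\nabla^2W$.

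*Proof.* Let $\mathcal H_\mu=\nabla^2V_\mu(\bar x)$. We have $\nabla V_\mu(\bar x)=0$, and by nondegeneracy $\Theta$ is locally bounded below by a positive multiple of $|x-\bar x|$. Proposition 2(a) therefore implies $\mathcal A_\mu^T\mathcal H_\mu+\mathcal H_\mu\mathcal A_\mu<0$.

By the inertia theorem [14], $\mathcal H_\mu$ is nonsingular, $\mathcal A_\mu$ has no imaginary eigenvalues, and $\mathcal A_\mu$ has as many unstable eigenvalues as $\mathcal H_\mu$ has negative ones. By continuity this number is constant on $(0,\mu_0]$. Multiply the rows and columns of $\mathcal H_\mu$ that belong to $(\omega,\zeta,r)$ by $\mu^{-1/2}$. As $\mu\to0$ the resulting matrix tends to $\operatorname{blockdiag}(\nabla^2W,\nabla^2U_0)$, whose second block is positive definite. ∎

## V. MINIMIZING GENERATION COSTS

We now return to the closed loop, for which $\mu=1$. A solution is said to *slip poles indefinitely* if $\max_{i,l}|\delta_i(t)-\delta_l(t)|\to\infty$.

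**Theorem 1.** Suppose that each unit $i$ is $\chi_i$-admissible, with $\chi_i$ given by Proposition 1 and (8). Then the following holds for every network (3), every connected communication graph and every constant demand.

(a) The function $V=W+U$ satisfies $\dot V<0$ on $\mathcal B$, except at the steady states, where $V=W$.

(b) A solution that eventually remains in $\mathcal B$ either slips poles indefinitely or converges to a single steady state. In the latter case $\omega\to0$ and $P_m\to P_m^*$.

(c) A nondegenerate steady state in the interior of $\mathcal B$ is hyperbolic, and has as many unstable eigenvalues as $\nabla^2W$ has negative ones. In particular, it is asymptotically stable if and only if $\nabla^2W>0$.

*Proof.* Parts (a) and (c) follow from Propositions 2 and 3 with $\mu=\mu_0=1$.

For (b), suppose that the solution does not slip poles indefinitely. Then the angle differences are bounded along a sequence $t_l\to\infty$. On $\mathcal B$ the variables $e$ and $P_s$ are bounded. Hence $W$ is bounded along this sequence, and $U=U_0+O(1+|(\omega,\zeta,r)|)$. Since $V$ is eventually nonincreasing and $U_0$ is positive definite, $x(t_l)$ is bounded. After passing to a subsequence, $x(t_l)\to\bar x$ and $V(x(t))\downarrow V(\bar x)$.

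If this limit is attained, then $\Theta=0$ from that time on and the solution is stationary. Otherwise we use the argument of Łojasiewicz [15]. As $V$ is real analytic, there are $\vartheta\in(0,\frac12]$, $C>0$ and a ball around $\bar x$ on which

$$
|V-V(\bar x)|^{1-\vartheta}\le C|\nabla V| .
$$

On this ball $|\nabla V|=O(\Theta)$, because $U$ is quadratic in $(z,r)$. Also $|\dot x|=O(\Theta)$ by (4), (5) and (10). Proposition 2(a) thus gives

$$
-\frac d{dt}\big(V-V(\bar x)\big)^\vartheta\ge c_3|\dot x|
$$

for some $c_3>0$, as long as the solution is in the ball. The length traveled in the ball from time $t_l$ on is therefore at most $c_3^{-1}(V(x(t_l))-V(\bar x))^\vartheta$, which tends to zero. For large $l$ the solution cannot leave the ball. It has finite length and converges to $\bar x$, which is then a steady state. ∎

The restriction to $\mathcal B$ can be removed by the choice of the gains.

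**Corollary 1.** Let the machines, the costs and arbitrary turbines (2) be given. There are gains $k_i,\kappa_i>0$, independent of $L$, $L_c$ and $P_d$, such that Theorem 1(b) holds for all solutions and Theorem 1(c) holds for all nondegenerate steady states. The droop gains may be prescribed if lag compensators are allowed.

Moreover, on a given network and for almost every demand, almost every solution either slips poles indefinitely or converges exponentially to an optimal steady state with $\nabla^2W>0$.

*Proof.* By Lemma 1 we can choose $E_{\max},I_{\max}$ such that every solution is eventually in the interior of $\mathcal B$. This includes the steady states. Lemma 2 provides the gains.

For the last claim, note that $W$ is a strictly convex quadratic function of $e$. Eliminating $e$ leaves $W_0(\delta)-(P^*)^T\delta$, with $W_0$ independent of $P_d$. The map $P_d\mapsto P^*$ is linear and onto $\mathbb 1^\perp$. By Sard's theorem applied to $\nabla W_0$, all steady states are nondegenerate for almost every $P_d$. They are then hyperbolic and countable in number, and the stable manifolds of the unstable ones have measure zero. ∎

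**Remark 1.** Pole slipping cannot be excluded in general, since the lines may be unable to carry $P^*$. It is excluded on every component of a sublevel set of $V$ that lies in the interior of $\mathcal B$ and has bounded angle differences, because such a component is forward invariant. For given bounds, the test in Theorem 1 involves one unit at a time. The gains in Corollary 1 also depend on the other machines, through Lemma 1.

**Remark 2.** The following numerical illustration shows that the test can hold at ordinary droop gains. Take typical data [11]:

- $X_d=1.8$, $X_q=1.7$, $X_d'=0.3$, $X_q'=0.55$, $X''=0.25$;
- $T_d'=8$, $T_q'=0.4$, $T_d''=0.03$, $T_q''=0.05$;
- $M=13/377$ and a droop of 5%, so that $k=20/377$;
- a reheat steam turbine, $G(s)=\dfrac{1+2.1s}{(1+0.2s)(1+0.3s)(1+7s)}$.

Then $\gamma\approx0.11$ and $0.48$ on the two axes, and the zeros of $N$ are stable. For $E_{\max}=1.15$ and $I_{\max}=1.2$ we may take $\alpha=0.011$ and $\beta=0.1$. The real part of $G(j\nu)$ is negative for $\nu$ above approximately $3.73$. In that range $\operatorname{Re}(1/N)>-0.060$, while $\nu^2\chi>0.060$. Hence $m_\chi=|N|^2\big(\operatorname{Re}(1/N)+\nu^2\chi\big)>0$, and Theorem 1 applies for small $\kappa$.

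## VI. AN EXACT STABILITY CONDITION

### A. Sixth-Order Machines

At a given operating point, (8) can be replaced by the best possible weight. Let $(\bar e',\bar e'',\bar w)$ be a constant solution of the voltage equations in (1), with terminal voltage $\bar v$. Hats denote the amplitudes of linearized solutions proportional to $\exp(st)$.

By (1), $\hat e''=-(X(s)-X''I)\hat w$. Here $X(s)$ is the diagonal matrix of the operational reactances

$$
X''+\frac{a+b+bT's}{(1+T's)(1+T''s)} .
$$

We have $\operatorname{Im}X(j\nu)=-\nu R(\nu)$, where $R(\nu)$ is diagonal with entries

$$
\frac{aT'+(a+b)T''+b(T')^2T''\nu^2}{(1+(T'\nu)^2)(1+(T''\nu)^2)}>0 .
$$

Linearizing $P_e=v\times w$ gives

$$
\hat P_e=\varphi(s)^T\hat w,\qquad \varphi(s)=J\bar v+X(s)J\bar w .
$$

The operating point is called *normal* if $\bar e''\neq0$ and $\varphi(0)^TX(0)^{-1}J\bar v>0$. The latter number is the static synchronizing coefficient $\partial P_e/\partial\delta$ at a fixed terminal voltage. At a normal point define

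$$
\chi^\circ(\nu)=\big(\varphi(j\nu)^{\mathsf H}R(\nu)^{-1}\varphi(j\nu)\big)^{-1},\qquad
m^\circ(\nu)=k\operatorname{Re}G(j\nu)+\nu^2\chi^\circ(\nu)|N(j\nu)|^2 .
$$

The function $\chi^\circ$ is a weight. Indeed, the entries of $R$ are weights, $\varphi(0)\ne0$, and $\varphi(\infty)=J\bar e''\ne0$. Moreover, $\varphi(j\nu)=0$ with $\nu>0$ would force $\bar w=0$ and then $\bar v=0$.

**Theorem 2.** Consider units at normal operating points.

(a) Suppose that each $N_i$ has no zeros in $\operatorname{Re}s\ge0$ and that $m_i^\circ>0$ on $[0,\infty)$. Then there are thresholds $\kappa_i^\circ>0$, each depending only on unit $i$ and its operating point, with the following property. If $\kappa_i<\kappa_i^\circ$ for all $i$, then the conclusion of Theorem 1(c) holds at every nondegenerate steady state with these operating points, on every network and every connected communication graph.

(b) Suppose that a unit has $m^\circ(\nu)<0$ for some $\nu>0$. Then it can be connected to two units with $G=1$ such that, for a suitable demand, there is a steady state with the given operating point and $\nabla^2W>0$. This steady state is unstable for every communication graph and all sufficiently small integral gains.

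*Proof of (a).* Take $\rho=1$. Lemma 2(a) provides thresholds below which the units are $\chi_i^\circ$-admissible. Choose $\mathcal B$ with the steady state in its interior, and choose $\mu_0\le1$ with $\chi_i/\mu_0\ge\chi_i^\circ$ for all $i$. By Proposition 3 the eigenvalue count holds for $\mathcal A_{\mu_0}$. It remains to exclude imaginary eigenvalues of $\mathcal A_\mu$ for $\mu_0\le\mu\le1$.

Zero is not an eigenvalue, since $\mathcal A_\mu$ arises from $\mathcal A_{\mu_0}$ by scaling rows. Suppose that $j\nu$ is an eigenvalue with $\nu>0$. For the eigenvector we may take $\hat\delta=\mu\hat\omega/(j\nu)$. The Hessian of $H_L$ is symmetric, so $\hat\delta^{\mathsf H}\hat P_e+(\hat e'')^{\mathsf H}\hat w$ is real. Taking its imaginary part and using the Cauchy–Schwarz inequality gives

$$
\mu\operatorname{Re}(\hat\omega^{\mathsf H}\hat P_e)=\nu^2\sum_i\hat w_i^{\mathsf H}R_i\hat w_i\ \ge\ \sum_i\chi_i^\circ|j\nu\hat P_{ei}|^2 . \tag{13}
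$$

With $\hat y=j\nu\hat r$, each unit satisfies

$$
\hat P_e=\hat r-\Gamma\hat y-N\hat\omega,\qquad j\nu\hat P_e=G\hat y-j\nu N\hat\omega .
$$

The controller (4) gives

$$
\operatorname{Re}(\hat\omega^{\mathsf H}\hat r)=-\hat\theta^{\mathsf H}L_c\hat\theta\le0,\qquad
\sum_i\Big(\frac{|\hat y_i|^2}{\kappa_i}+\operatorname{Re}(\hat\omega_i^{\mathsf H}\hat y_i)\Big)=0 .
$$

Consequently, by (13) and $\mu\le1$,

$$
\sum_i\Phi_i(\hat\omega_i,\hat y_i)=\operatorname{Re}(\hat\omega^{\mathsf H}\hat r)-\operatorname{Re}(\hat\omega^{\mathsf H}\hat P_e)+\sum_i\chi_i^\circ|j\nu\hat P_{ei}|^2\le0 .
$$

Admissibility forces $\hat\omega=\hat y=0$, so $\hat\delta$, $\hat r$ and $\hat\zeta$ vanish. By (13) also $\hat w=0$, and thus $\hat e=0$. This is a contradiction. ∎

*Proof of (b).* As in converse passivity arguments [16], we attach a resonator. Here the resonator has to be a synchronous machine, and its load angle is used to select the direction of oscillation. The variable $\theta$ is kept frozen until the last step.

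*Step 1: terminal admittance.* Use the fixed frame in which the steady rotor angle of the given unit is zero. Let $\hat v$ and $\hat\iota$ be the perturbations of $\exp(J\delta)v$ and $\exp(J\delta)w$. Then

$$
\hat v=-X\hat w+J\bar v\,\hat\delta,\qquad \hat\iota=\hat w+J\bar w\,\hat\delta,\qquad sN\hat\delta=-\varphi^T\hat w .
$$

Elimination gives $\hat\iota=-Y(s)\hat v$, with the symmetric matrix

$$
Y=X^{-1}-\frac{X^{-1}\varphi\varphi^TX^{-1}}{sN+\varphi^TX^{-1}J\bar v}. \tag{14}
$$

At $s=j\nu$ the same equations give $\operatorname{Im}(\hat v^{\mathsf H}\hat\iota)=-\nu\hat w^{\mathsf H}R\hat w+\operatorname{Im}(\hat\delta^{\mathsf H}\varphi^T\hat w)$. Hence

$$
\hat v^{\mathsf H}(\operatorname{Im}Y)\hat v=\nu\,\hat w^{\mathsf H}R\hat w+\frac{\operatorname{Re}N}{\nu|N|^2}\,|\varphi^T\hat w|^2 . \tag{15}
$$

Note that $N(j\nu)\ne0$, because $m^\circ(\nu)<0$. After a small change of $\nu$, the denominator in (14) does not vanish at $j\nu$ either.

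Let $\hat w$ be the complex conjugate of $R^{-1}\varphi$. Then (15) equals $m^\circ|\varphi^T\hat w|^2/(\nu|N|^2)<0$. Writing $Y_1$ for the admittance of the given unit, we find $c\in\mathbb R^2$ with

$$
c^T\operatorname{Im}Y_1(j\nu)\,c<0 . \tag{16}
$$

After perturbing $c$ and possibly changing its sign, we also have $c^TJ\bar v>0$.

*Step 2: a limiting network.* Connect two more machines to the terminal bus of the given unit. Eliminating this bus gives a network (3) with $L=\operatorname{diag}(\ell)-\ell\ell^T/\mathbb 1^T\ell$, where $\ell_i=1/X_i''$. For the moment both machines have constant internal voltages and no droop.

- Machine 2 has reactance $1$, internal voltage $-Jc$ in the fixed frame, and inertia $M_2=c^TJ\bar v/\nu^2$.
- Machine 3 has reactance $\varepsilon$ and infinite inertia. Its internal voltage is chosen such that the steady currents sum to zero at the bus voltage $\bar v$.

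By (14),

$$
Y_2=I-\frac{cc^T}{M_2(s^2+\nu^2)},\qquad Y_3=\varepsilon^{-1}I .
$$

Put $t=\varepsilon/(1+\varepsilon)$. For small $t$ and $s\ne j\nu$ near $j\nu$, the equation $\det(Y_1+Y_2+Y_3)=0$ is equivalent to

$$
M_2(s^2+\nu^2)=t\,c^T\big(I+tY_1(s)\big)^{-1}c=t|c|^2-t^2c^TY_1(s)c+O(t^3).
$$

By the implicit function theorem there is a simple root $s_0=j\nu+O(t)$. Taking imaginary parts,

$$
2M_2\operatorname{Re}s_0\operatorname{Im}s_0=-t^2c^T\operatorname{Im}Y_1(j\nu)\,c+O(t^3).
$$

By (16), $\operatorname{Re}s_0>0$ for small $\varepsilon$. Let $Y_i^0$ denote (14) at $s=0$ with the term $sN$ omitted. Fix $\varepsilon$ so small that in addition $Y_1^0+Y_2^0+\varepsilon^{-1}I>0$.

*Step 3: sixth-order machines.* Give machines 2 and 3 the parameters $a=b=k=\varepsilon'$, $T'=2$, $T''=1$ and $G=1$, and let $M_3=1/\varepsilon'$. Choose their excitations and rotor angles as the polar coordinates of $\bar e''+2\varepsilon'\bar w$ in the fixed frame. This preserves the steady voltages and currents. With the demand $P_d=Q^{-1}\mathbb 1-\bar P_e$ we obtain a steady state of the closed loop.

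As $\varepsilon'\to0$, the admittances converge to those of Step 2 uniformly near $s_0$. By Rouché's theorem, $\det\sum_iY_i$ keeps a zero in $\operatorname{Re}s>0$. A null vector $\hat v$ determines an exponentially growing solution of the linearization. This solution is nonzero, since the bus voltage is a weighted mean of the internal voltages.

To check the Hessian, fix $\delta_3$ and write

$$
H_L=\min_v\sum_i\frac{|\exp(J\delta_i)e_i''-v|^2}{2X_i''}.
$$

Treat $v$ as an additional variable of $W$. For fixed $v$ the Hessian is block diagonal over the machines. Each block is positive definite in $e_i$. For $i=1,2$, its Schur complement in $\delta_i$ is the synchronizing coefficient, which is positive. The Schur complement in $v$ of the full Hessian tends to $Y_1^0+Y_2^0+\varepsilon^{-1}I>0$. Hence $\nabla^2W>0$ for small $\varepsilon'$, which we now fix.

*Step 4: integral action.* Eliminating $\theta$ from (4) adds the feedback $-Q^{-1}(sT+L_c)^{-1}Q^{-1}$ from $\omega$ to $u$. For $\operatorname{Re}s>0$ its norm is at most $\max_i\kappa_i/|s|$, for every $L_c$. Rouché's theorem, applied to the determinant of the linearized equations, shows that the unstable eigenvalue persists for small integral gains. ∎

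**Remark 3.** Since $\chi$ and $\chi^\circ$ are both weights, their ratio is bounded above and below. The nonlinear inequality (7) thus captures the contribution of the windings up to a constant factor, uniformly in the frequency.

### B. Lower-Order Machines

The swing model arises from (1) by setting $e''=e_f$. The third-order model without transient saliency, as in [3], arises by setting $e''=e'=(E_q',0)$ and $X''=X_d'$, and keeping only the voltage equation for $E_q'$. The terms of $W$ that belong to absent windings are omitted, and no damping term is added. Formulas (14) and (15) remain valid with the corresponding operational reactances. In both models the second entry of $X(s)$ is the constant $X''$, so the second entry of $R$ is zero.

**Theorem 3.** Consider an undamped swing or third-order machine at a normal operating point. Suppose that $G$ has relative degree at least two, or a zero in $\operatorname{Re}s>0$. Let $u=P_m^*-k(s)\omega$, where $k(s)$ is any proper rational controller that internally stabilizes the frequency of the isolated machine. Then the machine can be connected to two droop-controlled machines of the same order, with $G=1$, such that the given operating point belongs to an unstable steady state with $\nabla^2W>0$.

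*Proof.* Put $N=Ms+Gk$, and suppose that $\operatorname{Re}N\ge0$ on the imaginary axis wherever it is defined. Since $1/N$ is stable, it is positive real. So is $N$, and so is the function $Gk$ obtained by removing the pole of $N$ at infinity. A nonzero positive real function has relative degree at most one and no zeros in $\operatorname{Re}s>0$. Internal stability excludes $k\equiv0$ as well as unstable cancellations, so we have a contradiction.

Hence $\operatorname{Re}N(j\nu)<0$ on an interval of positive frequencies. Choose $\nu$ in this interval such that $j\nu$ is neither a pole of $k$ nor a zero of the denominator in (14). Take $\hat w=(0,1)$ in (15). The first term vanishes and $\varphi^T\hat w=\bar E_q''\ne0$, so (16) holds.

Steps 2 and 3 above now apply, with only those windings that are present in the model. In Step 3 the rotor angles are the arguments of the internal voltages, and the excitations follow from the steady-state equations. ∎

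For the turbine of Remark 2, both undamped low-order models thus predict an instability on some network with a positive definite Hessian. For the sixth-order model, Theorem 1 excludes this on every network of admissible units, within the stated bounds.

## VII. CONCLUSIONS

We have shown that distributed optimal dispatch in lossless networks of sixth-order machines requires neither passive turbines nor a damping term in the swing equation. Dissipation on both rotor axes bounds the variation of the electrical power of each machine. With suitably chosen gains, this bound yields an energy function for the nonlinear closed loop with stable linear turbines of any order. For small integral gains, the tolerable shortage of passivity at a normal operating point has been determined up to the boundary case. The undamped swing and third-order models tolerate none.

The analysis assumes constant excitation, quasi-stationary lossless lines and linear turbines. Voltage regulators, line resistances, valve limits and deadbands are not covered. It also remains open whether the gains in Corollary 1 can be chosen independently of the number of machines, which would follow from a version of Lemma 1 for each machine separately.
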